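# Taylor Expansions of Discount Factors by Regrouping

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Rowland, Munos and Valko (2021) expand the value function at a discount factor $\gamma'$ as a series built from the value function at a smaller discount factor $\gamma$. They iterate a matrix identity and bound the residual, and they reach the undiscounted case $\gamma'=1$ through a block decomposition and four further lemmas. We prove the whole result, including $\gamma'=1$, by regrouping one sum of nonnegative terms. The regrouping is the classical sum-star identity from the algebra of regular expressions, and we prove it in place. The residual then needs no estimate, because it is the tail of a convergent series. The same argument gives the weights of the truncated expansion and a sharp error bound at $\gamma'=1$.

## 1. Introduction

A reinforcement learning (RL) agent often learns values at a discount factor $\gamma$ but is judged at a larger one, $\gamma'$. For a policy with transition matrix $P$, the main result of Tang et al. (2021) relates the two value functions by

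$$
V_{\gamma'}=\sum_{k=0}^\infty M^kV_\gamma,
\qquad
M:=(\gamma'-\gamma)(I-\gamma P)^{-1}P. \tag{1}
$$

It also identifies the residual after order $K$ as $M^{K+1}V_{\gamma'}$.

For $\gamma'<1$ the matrix $M$ is a contraction, and the usual proof rests on this fact. Episodic tasks, however, are evaluated at $\gamma'=1$. There $M$ is a stochastic matrix, its powers do not tend to zero, and both $I-P$ and $I-M$ are singular. Most of the original proof is spent on this difficulty. It separates the transient states, repeats the expansion on them, and transfers the result back to the full chain. This raises a question: *is there one short argument that covers every $\gamma'\le1$?*

**Main idea.** We prove the infinite series first and read off the finite expansion from it. Split each factor $\gamma'P$ in the definition of $V_{\gamma'}$ as $\gamma P+(\gamma'-\gamma)P$ and multiply out. The products that use the second piece exactly $k$ times add up to the $k$th term of Eqn (1). Section 3 presents this argument and the error bounds, and Section 4 applies it to gradient updates. Section 5 compares it with earlier proofs and credits its classical ingredients.

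## 2. Background

Consider a Markov decision process with a finite state space $\mathcal X$ and a fixed policy $\pi$. Let $P$ be the induced stochastic matrix and let $r\in[0,R_{\max}]^{\mathcal X}$ be the vector of expected rewards. We omit the superscript $\pi$, and write $\mathbb E_x$ for expectation over trajectories with $x_0=x$. For $\beta\in[0,1]$, the value function is $V_\beta(x)=\mathbb E_x\big[\sum_t\beta^tr(x_t)\big]$, that is,

$$
V_\beta=\sum_{t=0}^\infty(\beta P)^tr. \tag{2}
$$

For $\gamma<1$ we write

$$
G:=\sum_{n=0}^\infty(\gamma P)^n=(I-\gamma P)^{-1},
\qquad\text{so that}\qquad V_\gamma=Gr.
$$

We use one fact from analysis: *series with nonnegative terms may be reordered, regrouped and multiplied term by term.* For matrices and vectors, we apply it entry by entry.

### 2.1. Undiscounted values

If $\gamma'<1$, then $V_{\gamma'}\le R_{\max}/(1-\gamma')$. For $\gamma'=1$ we adopt the two assumptions of Tang et al.

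- **A.1.** An absorbing state can be reached from every state. We let $T$ be the first time the chain is in one.
- **A.2.** The reward $r$ vanishes on absorbing states.

These make $V_1$ finite. Indeed, since $\mathcal X$ is finite, there are $m\ge1$ and $\varepsilon>0$ with $\Pr(T\le m)\ge\varepsilon$ from every starting state. Hence $\Pr(T>jm)\le(1-\varepsilon)^j$, and $V_1(x)\le R_{\max}\mathbb E_x[T]\le R_{\max}m/\varepsilon$.

## 3. Regrouping Value Functions

### 3.1. The expansion

The following is the main result of Tang et al., stated together with their extension to $\gamma'=1$.

**Proposition 3.1.** Let $0\le\gamma<\gamma'\le1$, and assume A.1 and A.2 if $\gamma'=1$. For every $K\ge0$,

$$
V_{\gamma'}=\sum_{k=0}^KM^kV_\gamma+\underbrace{M^{K+1}V_{\gamma'}}_{\text{residual}}. \tag{3}
$$

The residual tends to zero in norm as $K\to\infty$, and Eqn (1) holds.

The idea fits in a table. Put $A=\gamma P$ and $B=(\gamma'-\gamma)P$, and arrange all products of these two letters by length and by number of $B$'s.

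| | no $B$ | one $B$ | two $B$'s | $\cdots$ | row sum |
|---|---|---|---|---|---|
| length 0 | $I$ | | | | $I$ |
| length 1 | $A$ | $B$ | | | $\gamma'P$ |
| length 2 | $AA$ | $AB+BA$ | $BB$ | | $(\gamma'P)^2$ |
| $\vdots$ | $\vdots$ | $\vdots$ | $\vdots$ | $\ddots$ | $\vdots$ |
| column sum | $G$ | $GBG$ | $GBGBG$ | $\cdots$ | |

Apply every entry to $r$. Summing by rows gives the definition of $V_{\gamma'}$. Summing by columns gives Eqn (1), because $GB=M$. The complete proof is in Appendix A.

**Extensions.** The proof uses only that $A$, $B$ and $r$ are nonnegative and that $V_{\gamma'}$ is finite. It therefore applies to Q-functions, with the state-action chain in place of $P$. Signed rewards follow by treating positive and negative parts separately.

On a general measurable state space the same lines hold with kernels in place of matrices, by monotone convergence. The residual then tends to zero at every state where $V_{\gamma'}$ is finite. For $\gamma'<1$ it does so uniformly, by the next proposition.

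### 3.2. Truncation errors

Write $V_{K,\gamma,\gamma'}:=\sum_{k=0}^KM^kV_\gamma$ for the expansion of order $K$. Proposition 3.1 does not depend on the error bound of Tang et al., but we recover that bound as well.

**Proposition 3.2.** If $\gamma<\gamma'<1$, then for every $K\ge0$ and every state $x$,

$$
0\le V_{\gamma'}(x)-V_{K,\gamma,\gamma'}(x)\le\Big(\frac{\gamma'-\gamma}{1-\gamma}\Big)^{K+1}\frac{R_{\max}}{1-\gamma'}.
$$

Truncating at order $K$ keeps the first $K+1$ columns of the table. Summing these columns by rows gives the weight placed on each time step.

**Proposition 3.3.** Let $0\le\gamma<\gamma'\le1$ and $K\ge0$. With the convention $0^0=1$,

$$
\sum_{k=0}^KM^kG=\sum_{t=0}^\infty w_K(t)P^t,
\qquad
w_K(t):=\sum_{k=0}^{\min(K,t)}\binom tk(\gamma'-\gamma)^k\gamma^{t-k}. \tag{4}
$$

In particular, $V_{K,\gamma,\gamma'}(x)=\mathbb E_x\big[\sum_tw_K(t)r(x_t)\big]$.

Thus $w_K(t)$ is the degree-$K$ Taylor polynomial of $\beta\mapsto\beta^t$ about $\gamma$, evaluated at $\gamma'$. It equals $(\gamma')^t$ for $t\le K$, so the first $K+1$ rewards are weighted exactly.

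**The case $\gamma'=1$.** The bound in Proposition 3.2 diverges as $\gamma'\to1$, but the weights supply a replacement. Toss a coin with heads probability $1-\gamma$ repeatedly, independently of the trajectory. Let $N_t$ be the number of heads in the first $t$ tosses.

**Proposition 3.4.** Assume A.1 and A.2. For every $K\ge0$ and every state $x$,

$$
0\le V_1(x)-V_{K,\gamma,1}(x)\le\frac{R_{\max}}{1-\gamma}\,\mathbb E_x\big[(N_T-K-1)^+\big].
$$

The upper bound is an equality when $r=R_{\max}$ on all non-absorbing states.

Given $T$, the count $N_T$ has mean $(1-\gamma)T$. The natural scale for $K$ is therefore the number of effective horizons $1/(1-\gamma)$ in an episode. For $\gamma=0.99$ and $T=1000$, that number is $10$.

## 4. Regrouping Gradient Updates

Eqn (4) is an identity between matrices with finite entries, so it may be applied to any vector. For a differentiable policy $\pi_\theta$ with Q-function $Q_\gamma$, put $g(x)=\sum_aQ_\gamma(x,a)\nabla_\theta\pi_\theta(a|x)$. The policy gradient theorem (Sutton et al., 2000) states that $\nabla_\theta V_\gamma=Gg$.

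The order-$K$ update of Tang et al. is the $x$-component of $\sum_{k\le K}M^k\nabla_\theta V_\gamma$. By Eqn (4), it equals

$$
\mathbb E_x\Big[\sum_{t=0}^\infty w_K(t)\,g(x_t)\Big].
$$

The same weights therefore govern values and updates. As $K$ grows, they increase from $\gamma^t$, which gives the ordinary policy gradient, to $(\gamma')^t$.

## 5. Related work

**The original proof.** The table below compares the proof in Appendix A of Tang et al. (2021) with ours.

| Claim | Tang et al. | This paper |
|---|---|---|
| Finite expansion | Woodbury identity and induction on $K$ | Split the series at $K$ |
| Series for $\gamma'<1$ | Operator-norm bound on the residual | One regrouping |
| Both claims for $\gamma'=1$ | Block decomposition, four lemmas, and transfer to the full chain | The same argument, once $V_1$ is finite |

The four lemmas establish an inverse on the transient states, the block form of matrix polynomials, a series for $V_1$, and a second expansion with its own residual estimate. Of this material we need only the finiteness of $V_1$, without which the statement has no meaning.

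**Other arguments for $\gamma'<1$.** The $\lambda$-return operator for discount $\gamma'$, with $\lambda=\gamma/\gamma'$, is $v\mapsto V_\gamma+Mv$. Its contraction property, proved for example by Efroni et al. (2018, Lemma 4), yields Eqn (1) by iteration from zero. Janner et al. (2020, Theorem 1) obtain the corresponding expansion of visitation distributions, and Thakoor et al. (2022) extend it to switching policies. Feinberg and He (2026, Lemma 3.1 and Corollary 3.3) derive the series from derivatives in the discount factor and analyticity.

All of these results assume $\gamma'<1$. On that range the contraction argument is already about as short as ours. The gain is for the full statement, where we need no contraction, no spectral information and no second argument for the endpoint.

**Classical sources.** The regrouping is the sum-star identity $(a+b)^*=(a^*b)^*a^*$, where $a^*=\sum_na^n$ (Conway, 1971; see also Droste and Kuich, 2009). Sorting words by the occurrences of one letter is its standard explanation. In Markov potential theory, Neveu (1972) gives a resolvent series for state-dependent killing. For constant killing rates, it is the operator form of Eqn (1) with an extra factor of $P$.

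We claim neither a new identity nor a new proof of the sum-star identity. Our contribution is to observe that this elementary step, taken first, replaces the entire convergence analysis in the theorem of Tang et al.

## 6. Conclusion

The Taylor expansion in the discount factor is the defining series of the value function, summed in a different order. With nonnegative rewards it therefore converges whenever the value is finite, whether or not the problem is discounted. The residual formula and the truncation weights come from the same sum.

## Appendix A. Proofs

Throughout, $A=\gamma P$ and $B=(\gamma'-\gamma)P$. Both are nonnegative, $G=\sum_nA^n$, and $M=GB$.

**Proposition 3.1.** *Eqns (1) and (3) hold, and the residual tends to zero.*

*Proof.* Multiplying out $(A+B)^t$ gives one product for each string of length $t$ in the letters $A$ and $B$. Summing over $t$ thus counts every finite string once. A string with exactly $k$ letters $B$ is $A^{n_0}BA^{n_1}\cdots BA^{n_k}$ for a unique choice of $n_0,\dots,n_k\ge0$. All terms are nonnegative, so we may group them by $k$ and sum over each $n_i$ separately:

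$$
V_{\gamma'}
=\sum_{t\ge0}(A+B)^tr
=\sum_{k\ge0}\ \sum_{n_0,\dots,n_k\ge0}A^{n_0}BA^{n_1}\cdots BA^{n_k}r
=\sum_{k\ge0}(GB)^kGr
=\sum_{k\ge0}M^kV_\gamma.
$$

This is Eqn (1). Multiplying it by $M^{K+1}$ gives

$$
M^{K+1}V_{\gamma'}=\sum_{k>K}M^kV_\gamma,
$$

and substituting this in Eqn (1) gives Eqn (3). Since $V_{\gamma'}$ is finite (Section 2.1), the residual is the tail of a convergent series in $\mathbb R^{\mathcal X}$. Hence it tends to zero. $\square$

This completes the proof of the main result. The remaining proofs concern the truncation errors.

**Proposition 3.2.** *For $\gamma'<1$, the residual lies between $0$ and $c^{K+1}R_{\max}/(1-\gamma')$, where $c=(\gamma'-\gamma)/(1-\gamma)$.*

*Proof.* The matrix $M$ is nonnegative, and $P\mathbf 1=\mathbf 1$ gives $M\mathbf 1=c\mathbf 1$. Apply $M^{K+1}$ to the inequalities $0\le V_{\gamma'}\le\frac{R_{\max}}{1-\gamma'}\mathbf 1$ and use Eqn (3). $\square$

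**Proposition 3.3.** *We have $\sum_{k\le K}M^kG=\sum_tw_K(t)P^t$.*

*Proof.* As above, $M^kG$ is the sum of the products over all strings with $k$ letters $B$. For $t\ge k$, exactly $\binom tk$ of these strings have length $t$, and each has product $(\gamma'-\gamma)^k\gamma^{t-k}P^t$. Summing over $t$ and over $k\le K$ gives Eqn (4). Applying Eqn (4) to $r$ gives the formula for $V_{K,\gamma,\gamma'}$. $\square$

**Proposition 3.4.** *For $\gamma'=1$, the residual at $x$ lies between $0$ and $\frac{R_{\max}}{1-\gamma}\mathbb E_x[(N_T-K-1)^+]$, and the upper bound is attained.*

*Proof.* At $\gamma'=1$ we have $w_K(t)=\Pr(N_t\le K)$. By A.2, $r(x_t)=0$ for $t\ge T$. Proposition 3.3 therefore gives

$$
V_1(x)-V_{K,\gamma,1}(x)=\mathbb E_x\Big[\sum_{t<T}\Pr(N_t>K)\,r(x_t)\Big]. \tag{5}
$$

From time $t$ to $t+1$, the quantity $(N_t-K-1)^+$ increases by one if $N_t>K$ and toss $t+1$ is a head. Otherwise it is unchanged. It starts at zero, so for every integer $n\ge0$,

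$$
\mathbb E\big[(N_n-K-1)^+\big]=(1-\gamma)\sum_{t<n}\Pr(N_t>K). \tag{6}
$$

Insert $0\le r(x_t)\le R_{\max}$ in Eqn (5). The tosses are independent of $T$, so we may condition on $T$ and apply Eqn (6) with $n=T$. This gives both bounds. If $r=R_{\max}$ on non-absorbing states, then $r(x_t)=R_{\max}$ for all $t<T$, and the upper bound is an equality. $\square$
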